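\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{boxedminipage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[small,bf]{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newfloat{Algorithm}{hbtp}{lop}[section]

\newcommand{\pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A spectrum-sensitive $D^2$-sampling PTAS for $k$-means\\ and related clustering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We strengthen the $D^2$-sampling PTAS of Jaiswal, Kumar, and Yadav~\cite{jky}, which takes time $nd\cdot 2^{\tilde O(k/\eps)}$ for $k$-means. The contribution of an optimal cluster to the exponent drops from $1/\eps$ to the least $m$ with $\lambda_m\sum_{i\ge m}\lambda_i\le \eps^2m$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the fractions of the cluster's variance along its principal directions. This number never exceeds $\lceil 1/\eps\rceil$. If no cluster has more than polylogarithmically many $\lambda_i$ above $\eps^2$, the running time becomes $O(ndk)+d\cdot 2^{\tilde O(k)}$. No separation between clusters is assumed.
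\end{abstract}

\section{Introduction}

This note builds on the analysis of $D^2$-sampling by Jaiswal, Kumar, and Yadav~\cite{jky}. We keep their recursion and change the step that turns a sample into candidate centers. The definitions and arguments that we need from~\cite{jky} are restated and proved here, so the note can be read on its own.

\paragraph{Generalized $k$-median problem and $k$-means}
Fix a convex set $\mathcal X\subseteq\mathbb R^d$ and a distance measure $D$ on it. The input is a collection $P$ of $n$ points of $\mathcal X$ and an integer $k\le n$. The task is to choose $k$ centers $C\subseteq\mathcal X$ of least cost $\Delta(P,C)=\sum_{p\in P}D(p,C)$, where $D(p,C)=\min_{c\in C}D(p,c)$. Taking $\mathcal X=\mathbb R^d$ and $D(p,q)=\|p-q\|^2$ gives the $k$-means problem.

\paragraph{Related work}
The mean of $O(1/\eps)$ random points of a cluster is a $(1+\eps)$-approximate center for it with good probability~\cite{iki}. The linear-time approximation schemes of~\cite{kss,abs,jks,jky} guess such a sample for every cluster. Those of~\cite{abs,jky} run in time $nd\cdot2^{\tilde O(kM)}$ for general measures, where $M$ is the sample size needed for one cluster.\footnote{Throughout, $\tilde O$ hides powers of $\log(2k/\eps)$, and for general measures also powers of $\log M$.} For $k$-means, Feldman, Monemizadeh, and Sohler~\cite{fms} obtain time $O(ndk)+d\cdot\mathrm{poly}(k/\eps)+2^{\tilde O(k/\eps)}$. The exponent $k/\eps$ is essentially optimal in the worst case. Building on~\cite{ckss}, Karthik and Minzer~\cite{km} rule out time $2^{(k/\eps)^{1-\beta}}\mathrm{poly}(n,d)$ for every constant $\beta>0$, assuming the Almost Exponential Time Hypothesis.

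It remains to understand which inputs need this exponent. Faster algorithms are known when the clusters are stable or well separated~\cite{awasthi,kk}. Without separation, one can project onto the top principal components of the whole input~\cite{cemmp} and search a grid. In general this keeps $\Omega(k)$ dimensions, which gives an exponent of $\Omega(k^2)$. List-decodable mean estimation~\cite{csv} locates a cluster whose covariance has small operator norm, but for a cluster holding a $1/k$ fraction of the points its squared error carries a factor of $k$.

\paragraph{Our contributions}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the scatter matrix of a cluster, so that its $1$-means cost is $\sum_i\lambda_i$. The schemes above spend $\tilde O(m)$ in the exponent to serve the cluster with excess cost $\frac1m\sum_i\lambda_i$. For the same expense we reduce the excess cost to
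\[
\err_m=\Bigl(\frac{\lambda_m}{m}\sum_{i\ge m}\lambda_i\Bigr)^{1/2}\ \le\ \frac1m\sum_{i\ge 1}\lambda_i .
\]
The only other loss is a factor $1+\eps$ on the total cost, and this $\eps$ enters the exponent only through logarithms. The guarantee holds for every input and against every partition of it. It applies to $k$-means, to Mahalanobis distances, and to $\mu$-similar Bregman divergences (Theorem~\ref{thm:main}). For a $(1+\eps)$-approximation to $k$-means it yields the following exponents (Corollary~\ref{cor:cases}), where the bound of~\cite{fms,jky} is $\tilde O(k/\eps)$ in every row.

\begin{center}
\begin{tabular}{l|l}
Each optimal cluster & Exponent\\ \hline
is arbitrary & $\tilde O(k/\eps)$\\
has no direction with more than an $\eps^2$ share of its variance & $\tilde O(k)$\\
has fewer than $r$ principal directions with more than an $\eps^2$ share & $\tilde O(kr)$\\
has shares of variance decaying like $i^{-a}$, for a constant $a>1$ & $\tilde O(k/\eps^{1/a})$\\
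has exponentially decaying shares of variance & $\tilde O(k)$
\end{tabular}
\end{center}

The clusters may overlap, and their principal directions may be unrelated. We do not lower the worst-case exponent, where~\cite{km} leaves little room. The time budget is an input to our algorithm. It can be raised gradually, but the algorithm does not certify that a budget below the worst-case one was enough.

The second row cannot be reached by choosing a better small sample. For the cluster formed by the $n$ standard basis vectors, every affine combination of $s$ points has excess cost at least $n/s-1$, whereas $\err_1=\sqrt{n-1}$. We therefore use the guessed points in a different way. They serve to estimate the inner product of the unknown mean with \emph{every} sampled point, including points of other clusters. A convex program then rebuilds the mean from these estimates as a combination of many points, none of which has to be guessed.

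Several ingredients are known. Guessing a small sample to estimate the coefficients of a convex program is the exhaustive sampling method of~\cite{akk}. Denoising inner products by least squares over a convex hull is used in~\cite{ntz}, and our analysis of this step is the usual one for the Lasso, combined with the median-of-means trick. Lemma~\ref{lem:balanced} is a form of balanced sampling~\cite{dt}, proved in the spirit of~\cite{bansal}; spectral bounds for sparse weighted means also appear in kernel quadrature~\cite{hol}. Lemma~\ref{lem:subspace} is the volume sampling bound of~\cite{drvw,gs}. To our knowledge, the decoding result that combines these (Lemma~\ref{lem:decode}) and the resulting clustering guarantees are new.

\paragraph{Organization}
Section~\ref{sec:pre} collects definitions and basic facts. Section~\ref{sec:algo} presents the algorithm and proves the main theorem. Section~\ref{sec:kmeans} derives the bounds for $k$-means.

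\section{Preliminaries}\label{sec:pre}

Point sets may contain repeated points, and all samples are drawn with replacement. The mean of a set $Q$ is $\Gamma(Q)$, and $\Delta_k(Q)$ is the least cost of $k$ centers for $Q$. We assume that $D\ge0$, that $D(x,x)=0$, and that one evaluation of $D$ takes $O(d)$ time. Running times count operations on real numbers, and $\log$ has base $2$. The first two definitions are those used in~\cite{jky}, and the third follows~\cite{abs}.

\begin{definition}[$(f,\gamma,\delta)$-sampling property]
$D$ has this property if, for every finite nonempty $Q\subseteq\mathcal X$, a sample $T$ of $f(\gamma,\delta)$ uniform points of $Q$ satisfies $\Delta(Q,\Gamma(T))\le(1+\gamma)\Delta_1(Q)$ with probability at least $1-\delta$.
\end{definition}

\begin{definition}[Centroid property]
$D$ has this property if $\Delta(Q,c)=\Delta_1(Q)+|Q|\cdot D(\Gamma(Q),c)$ for every finite nonempty $Q\subseteq\mathcal X$ and every $c\in\mathcal X$.
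\end{definition}

\begin{definition}[$\mu$-similarity]
For $0<\mu\le1$, $D$ is $\mu$-similar if $\mu\|p-q\|^2\le D(p,q)\le\|p-q\|^2$ for all $p,q\in\mathcal X$.
\end{definition}

\noindent
A comparison with a Mahalanobis distance takes this form after a linear change of coordinates.

\begin{definition}[Spectral error]
The scatter matrix of $Q$ is $\Sigma(Q)=\sum_{q\in Q}(q-\Gamma(Q))(q-\Gamma(Q))^{\top}$. Let $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$ be its eigenvalues, followed by zeros. For an integer $m\ge1$, put
\[
\tau_m(Q)=\sum_{i\ge m}\lambda_i(Q),\qquad \err_m(Q)=\sqrt{\lambda_m(Q)\,\tau_m(Q)/m}.
\]
\end{definition}

\noindent
Thus $\tau_1(Q)=\sum_{q\in Q}\|q-\Gamma(Q)\|^2$.

\begin{lemma}\label{lem:facts}
For all integers $m,r\ge1$ we have $\err_m(Q)\le\tau_1(Q)/m$, $\ \err_{rm}(Q)\le\err_m(Q)/\sqrt r$, and $\lambda_{2m}(Q)\le\err_m(Q)$. If $\emptyset\ne Q'\subseteq Q$, then $\err_m(Q')\le\err_m(Q)$.
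\end{lemma}
\begin{proof}
The first three claims follow, in order, from $m\lambda_m\le\tau_1$, from the monotonicity of $\lambda_i$ and $\tau_i$ in $i$, and from $\tau_m\ge m\lambda_{2m}$. For the last, note that $\Sigma(Q')\preceq\sum_{q\in Q'}(q-c)(q-c)^{\top}$ for every $c$. With $c=\Gamma(Q)$ this gives $\Sigma(Q')\preceq\Sigma(Q)$, so no eigenvalue increases.
\end{proof}

The main theorem of~\cite{jky} also assumes approximate symmetry and an approximate triangle inequality. Both follow from the sampling property.

\begin{lemma}\label{lem:triangle}
Suppose that $D$ has the $(f,\gamma,0.2)$-sampling property with $\gamma\le1$. Let $M=f(\gamma,0.2)$ and $\alpha=2M$. For all $p,q,r\in\mathcal X$,
\begin{equation}\label{eq:triangle}
D(p,q)\le(1+\gamma)D(p,r)+\alpha D(q,r).
\end{equation}
Consequently $D(p,q)\le\alpha D(q,p)$ and $D(p,q)\le\alpha^2\bigl(D(r,p)+D(r,q)\bigr)$.
\end{lemma}
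\begin{proof}
Let $Q$ consist of $p$ and $M$ copies of $q$. A sample of $M$ points contains only copies of $q$ with probability at least $(M/(M+1))^M>1/e>0.2$. So $q$ must be a $(1+\gamma)$-approximate center for $Q$, and $D(p,q)=\Delta(Q,q)\le(1+\gamma)\Delta(Q,r)$. This gives~\eqref{eq:triangle}. Setting $r=p$ gives the first consequence. Applying that to both terms of~\eqref{eq:triangle} gives the second.
\end{proof}

\noindent
Section~\ref{sec:kmeans} needs one standard tail bound.

\begin{theorem}[Chernoff bound]\label{thm:chernoff}
If $X$ is a sum of independent random variables with values in $[0,1]$ and $0<\delta\le1$, then $\pr[\,|X-\E X|>\delta\,\E X\,]\le2e^{-\delta^2\E X/3}$.
\end{theorem}

\section{Our Algorithm and Analysis}\label{sec:algo}

\begin{definition}[$D^2$-sampling]
A $D^2$-sample with respect to centers $C$ equals $p\in P$ with probability $D(p,C)/\Delta(P,C)$. If $C$ is empty or $\Delta(P,C)=0$, it is a uniform point of $P$.
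\end{definition}

The algorithm adds one center at a time. At each step it draws a set $S$ of $N$ points by $D^2$-sampling, builds a list of candidate centers from $S$, and recurses on each candidate. A total budget $B$ is shared among the steps, and a step that uses $s$ units of it has $N^{O(s)}$ candidates. The list contains the means of small subsets of $S$, as in~\cite{jky}. It also contains one point for each description of the following kind. Here and below, $L$ is the least odd integer greater than $\log N$.

\begin{definition}[$m$-description]
Let $|S|=N$ and $1\le m\le N$. An \emph{$m$-sparse mean} is a convex combination of at most $5m$ points of $S$ whose coefficients are multiples of $N^{-4}$. An \emph{$m$-description} consists of
\begin{itemize}
\item a point $b\in S$, and a number $R\ge0$ that is the distance between two points of $S$;
\item a number $\eta=2^iR/N^3$, where $i$ is an integer with $0\le i\le4+3\log N$;
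\item a linear subspace $V$ spanned by at most $2m$ differences of points of $S$;
\item $m$-sparse means $z_0,z_1,\ldots,z_L$.
\end{itemize}
\end{definition}

\noindent
There are $N^{O(m)}$ sparse means, and hence $N^{O(mL)}$ descriptions. The full procedure is Algorithm~\ref{alg:main}. If $D$ is not known to be $\mu$-similar for any $\mu$, it is run with $\mu=1$.

\begin{Algorithm}[t]
\begin{boxedminipage}{\textwidth}
{\bf Spectral-$k$-means$(P,k,\eps,B)$}

\hspace{0.1in}(1) Set $\gamma=\eps/8$, $\ M=f(\gamma,0.2)$, $\ \alpha=2M$, $\ \zeta=\gamma/(4\alpha^3)$, $\ \nu=\gamma\zeta^2/k$,

\hspace{0.35in}$\theta=\mu\gamma/5000$, $\ t_0=\max\{M,\lceil\theta^{-5}\rceil\}$, $\ N=\lceil8t_0/\nu\rceil$.

\hspace{0.1in}(2) Run {\bf Extend$(\emptyset,0,B)$} independently $3\cdot4^k$ times.

\hspace{0.1in}(3) Return the cheapest recorded set, padded arbitrarily to $k$ centers.

\medskip
{\bf Extend$(C,i,B')$}

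\hspace{0.1in}(1) If $i\ge1$, record $C$. If $i=k$, stop.

\hspace{0.1in}(2) Let $S$ consist of $N$ independent $D^2$-samples with respect to $C$.

\hspace{0.1in}(3) For $s=1,\ldots,B'$ and each $x$ in {\bf Candidates$(S,s)$}, call {\bf Extend$(C\cup\{x\},i+1,B'-s)$}.

\medskip
{\bf Candidates$(S,s)$}

\hspace{0.1in}(1) Output $\Gamma(T)$ for every nonempty $T\subseteq S$ with $|T|\le s$.

\hspace{0.1in}(2) If $s\ge L$, let $m=\min\{N,\lfloor s/L\rfloor\}$ and output {\bf Decode} of every $m$-description.

\medskip
{\bf Decode$(b,R,\eta,V,z_0,\ldots,z_L)$}

\hspace{0.1in}(1) Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$.

\hspace{0.35in}Set $a=\Pi z_0+\Pi^\perp b$ and $S'=\{p\in S:\|p-b\|\le R\}$.

\hspace{0.1in}(2) For $p\in S'$, set $v_p=\Pi^\perp(p-b)$ and $y_p=\operatorname{median}_{1\le l\le L}\ip{v_p}{z_l-a}-\eta\|v_p\|$.

\hspace{0.1in}(3) Find a probability vector $w$ on $S'$ that minimizes, up to additive error $R^2/N^2$,
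\[
\Phi(w)=\Bigl\|\sum_{p\in S'}w_p\,p-a\Bigr\|^2-2\sum_{p\in S'}w_p\,y_p .
\]

\hspace{0.1in}(4) Return $\sum_{p\in S'}w_p\,p$.
\end{boxedminipage}
\caption{Clustering with accuracy $\eps$ and budget $B$. Every candidate is a convex combination of input points, so it lies in $\mathcal X$.}
\label{alg:main}
\end{Algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $c_0$ for which the following holds. Let $0<\eps\le1$, let $D$ have the centroid property and the $(f,\eps/8,0.2)$-sampling property, and let $M=f(\eps/8,0.2)$. For any integer $B\ge k$, {\bf Spectral-$k$-means$(P,k,\eps,B)$} runs in time $nd\cdot N^{O(B)}$, where $N=(2kM/(\mu\eps))^{O(1)}$. Let $C$ be its output, and fix any partition $O_1,\ldots,O_k$ of $P$ into nonempty parts.
\begin{enumerate}
\item[(i)] If $B\ge kM$, then with probability at least $0.95$, $\ \Delta(P,C)\le(1+\eps)\sum_j\Delta_1(O_j)$.
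\item[(ii)] If $D$ is $\mu$-similar and $m_1,\ldots,m_k$ are positive integers with $B\ge c_0L\sum_jm_j$, then with probability at least $0.95$,
\[
\Delta(P,C)\le(1+\eps)\sum_{j=1}^k\bigl(\Delta_1(O_j)+\err_{m_j}(O_j)\bigr).
\]
\end{enumerate}
\end{theorem}

For an optimal partition, part~(i) is the bound of~\cite{abs,jky}. We include it to show that the new algorithm loses nothing. Part~(ii) is the improvement. The algorithm is given neither the partition nor the numbers $m_j$.

We prove the two parts together, with $c_0=5000^2$. For part~(i), put $s_j=M$ and $\Lambda_j=\Delta_1(O_j)$. For part~(ii), put $s_j=c_0Lm_j$ and $\Lambda_j=\Delta_1(O_j)+\err_{m_j}(O_j)$. In both cases $\sum_js_j\le B$. Let $\Lambda=\sum_j\Lambda_j$ and $\Delta(P,\emptyset)=\infty$. A call {\bf Extend$(C,i,B')$} is \emph{good} if there is a set $J$ of $i$ indices such that
\begin{equation}\label{eq:invariant}
\Delta(O_j,C)\le(1+3\gamma)\Lambda_j\ \text{ for all }j\in J,\qquad\text{and}\qquad B'\ge\sum_{j\notin J}s_j .
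\end{equation}

The plan is as follows. The initial call is good, and we show that a good call either has cost at most $(1+\eps)\Lambda$ or makes a good call with constant probability. The core of the proof is deterministic: the mean of \emph{every} subset $T$ of $S$ is close to the decoding of some description (Lemma~\ref{lem:decode}). Lemma~\ref{lem:transfer} carries this over from a sample $T$ to the set it was drawn from. Lemmas~\ref{lem:heavy} and~\ref{lem:step} show that $D^2$-sampling provides a suitable $T$.

For the next three lemmas, fix a set $S$ of $N\ge2$ points, an integer $1\le m\le N$, and a nonempty subset $T=\{q_1,\ldots,q_t\}$ of $S$. Let $c=\Gamma(T)$, let $R$ be the diameter of $T$, and write $\lambda_i,\tau_i$ for $\lambda_i(T),\tau_i(T)$. We first construct a random sparse mean. It may be far from $c$, but its error in any one direction is small.

\begin{lemma}\label{lem:balanced}
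Let $\sigma=\sqrt{2\lambda_{2m}/(mt)}+R/N^3$. There is a random $m$-sparse mean $z$ such that $\E\,\ip{u}{z-c}^2\le\sigma^2\|u\|^2$ for every $u\in\mathbb R^d$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the compact set of probability vectors in $\mathbb R^t$ with at most $5m$ nonzero entries. For $w\in\mathbb R^t$, let $\xi(w)=\sum_iw_i(q_i-c)$. We claim that for every positive semidefinite $Z$ of trace $1$, some $w\in\mathcal W$ satisfies
\begin{equation}\label{eq:claim}
\xi(w)^{\top}Z\,\xi(w)\le2\lambda_{2m}/(mt).
\end{equation}
If $t\le5m$, the uniform vector works, so assume $t>5m$. Let $U$ be spanned by the top $2m-1$ eigenvectors of $\Sigma(T)$, with $U=\mathbb R^d$ if $d<2m$. Let $\Pi'$ be the projection onto $U^\perp$ and put $g_i=Z^{1/2}\Pi'(q_i-c)$. Then $\sum_ig_i=0$ and $\sum_i\|g_i\|^2=\tr(Z\,\Pi'\Sigma(T)\Pi')\le\lambda_{2m}$. Define
\begin{gather*}
\mathcal K=\Bigl\{w\in[0,1/m]^t:\ \sum_iw_i=1,\ \ \xi(w)\perp U\Bigr\},\\
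\Psi(w)=\Bigl\|\sum_iw_ig_i\Bigr\|^2+2\sum_iw_i\Bigl(\frac1m-w_i\Bigr)\|g_i\|^2 .
\end{gather*}
On $\mathcal K$ we have $\xi(w)^{\top}Z\xi(w)=\|\sum_iw_ig_i\|^2\le\Psi(w)$. The uniform vector lies in $\mathcal K$ and has $\Psi\le2\lambda_{2m}/(mt)$. Hence every minimizer of $\Psi$ on $\mathcal K$ satisfies~\eqref{eq:claim}. Choose a minimizer $w$ for which $F=\{i:0<w_i<1/m\}$ is smallest.

Suppose that $|F|\ge4m$. Let $G$ be the Gram matrix of the vectors $g_i/\|g_i\|$, $i\in F$, where a zero vector is left as zero. Since $\tr G\le|F|$, fewer than $|F|/2$ eigenvalues of $G$ exceed $2$. Consider vectors $v$ supported on $F$ such that $\sum_iv_i=0$, $\xi(v)\perp U$, and $(v_i\|g_i\|)_{i\in F}$ is orthogonal to the eigenvectors for these large eigenvalues. These are fewer than $2m+|F|/2\le|F|$ linear equations, so there is a solution $v\ne0$. It satisfies
\[
\Bigl\|\sum_iv_ig_i\Bigr\|^2\le2\sum_iv_i^2\|g_i\|^2 ,
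\]
which says that $\Psi$ is concave on the line $w+\mathbb Rv$. This line meets $\mathcal K$ in a segment with $w$ in its interior. One endpoint is therefore also a minimizer, and it has a smaller set $F$, a contradiction. So $|F|<4m$. At most $m$ entries equal $1/m$, so $w\in\mathcal W$ and the claim holds.

Apply the minimax theorem to $\tr(YZ)$, where $Y$ ranges over the convex hull of $\{\xi(w)\xi(w)^{\top}:w\in\mathcal W\}$ and $Z$ over the positive semidefinite matrices of trace $1$. It gives a random $w\in\mathcal W$ with $\E[\xi(w)\xi(w)^{\top}]\preceq\frac{2\lambda_{2m}}{mt}I$. Round each nonzero entry of $w$ up or down to a multiple of $N^{-4}$, keeping the sum equal to $1$, and let $z$ be the resulting sparse mean. Then $\|z-c-\xi(w)\|\le tN^{-4}R\le R/N^3$. The lemma follows from the triangle inequality in $L_2$.
\end{proof}

The subspace $V$ in a description removes the high-variance part of $T$. The required bound is from~\cite{drvw,gs}, and we repeat its short proof.

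\begin{lemma}\label{lem:subspace}
There is a subspace $V$, spanned by at most $2m$ differences of points of $T$, such that the projection $\Pi^\perp$ onto $V^\perp$ satisfies $\sum_{q\in T}\|\Pi^\perp(q-c)\|^2\le2\tau_m$.
\end{lemma}
\begin{proof}
Let $g_1,\ldots,g_{t^2}$ be the vectors $(q-q')/\sqrt{2t}$ for $q,q'\in T$. Then $\sum_ig_ig_i^{\top}=\Sigma(T)$, so the sum in the lemma equals $\sum_i\|\Pi^\perp g_i\|^2$. If the $g_i$ span at most $2m$ dimensions, let $V$ be their span.

Otherwise, for an index set $I$, let $G_I$ be the Gram determinant of $(g_i)_{i\in I}$. Let $r_I$ be the sum of the squared distances of all $t^2$ vectors from the span of $(g_i)_{i\in I}$. By the Cauchy--Binet formula, $\sum_{|I|=s}G_I$ is the elementary symmetric polynomial $e_s$ of the $\lambda_i$. Adding a vector to $I$ multiplies $G_I$ by its squared distance from the span, so
\[
\sum_{|I|=2m-1}G_I\,r_I=2m\,e_{2m}.
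\]
Every monomial of $e_{2m}$ has at least $m+1$ factors $\lambda_i$ with $i\ge m$, so $(m+1)e_{2m}\le\tau_me_{2m-1}$. Since $e_{2m-1}>0$, some $I$ of size $2m-1$ has $r_I\le2m\,e_{2m}/e_{2m-1}\le2\tau_m$.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
There is an $m$-description on which {\bf Decode} returns a point $x$ with
\[
|T|\cdot\|x-\Gamma(T)\|^2\le250\,\bigl(\err_m(T)+\tau_1(T)/N\bigr).
\]
\end{lemma}
\begin{proof}
We use the diameter $R$ of $T$ and a point $b\in T$, so $T\subseteq S'$. If $R=0$, the output is $b=c$. Assume $R>0$ and let $\chi=\err_m(T)/t$. We choose the parts of the description in turn.

\emph{The subspace $V$ and the point $b$.} Take $V$ from Lemma~\ref{lem:subspace}, and take $b\in T$ with $\|\Pi^\perp(b-c)\|^2\le2\tau_m/t$. This fixes the vectors $v_p$. We have
\[
\frac1t\sum_{q\in T}\|v_q\|^2=\frac1t\sum_{q\in T}\|\Pi^\perp(q-c)\|^2+\|\Pi^\perp(b-c)\|^2\le\frac{4\tau_m}t .
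\]
So the average length $\bar v=\frac1t\sum_{q\in T}\|v_q\|$ is at most $2\sqrt{\tau_m/t}$. It is also at most $R$.

\emph{The number $\eta$.} Let $\sigma$ and $z$ be as in Lemma~\ref{lem:balanced}. As $\lambda_{2m}\le tR^2$, we have $R/N^3\le\sigma\le2R$. So some allowed value of $\eta$ lies in $[4\sigma,8\sigma]$. Using the two bounds on $\bar v$ for the two terms of $\sigma$,
\begin{equation}\label{eq:eta}
4\eta\bar v\le32\sigma\bar v\le64\sqrt2\,\chi+32R^2/N^3\le91\chi+16R^2/N^2 .
\end{equation}

\emph{The mean $z_0$.} Summing Lemma~\ref{lem:balanced} over an orthonormal basis of $V$ gives $\E\|\Pi(z-c)\|^2\le2m\sigma^2$. Fix an outcome $z_0$ that meets this bound, and put $c'=\Pi z_0+\Pi^\perp c$. By Lemma~\ref{lem:facts},
\begin{equation}\label{eq:head}
\|c-c'\|^2\le2m\sigma^2\le8\lambda_{2m}/t+4mR^2/N^6\le8\chi+R^2/N^2 .
\end{equation}

\emph{The means $z_1,\ldots,z_L$.} Draw these as independent copies of $z$. For fixed $p$ and $l$, the event $|\ip{v_p}{z_l-c}|>\eta\|v_p\|$ has probability at most $1/16$. The probability that it occurs for more than half of the indices $l$ is at most $2^L16^{-L/2}=2^{-L}<1/N$. By a union bound over $S'$, we can fix $z_1,\ldots,z_L$ so that each median in {\bf Decode} is within $\eta\|v_p\|$ of $\ip{v_p}{c-a}$. Since $v_p=\Pi^\perp(p-a)$ and $c'-a=\Pi^\perp(c-a)$, we have $\ip{v_p}{c-a}=\ip{p-a}{c'-a}$. Therefore
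\begin{equation}\label{eq:y}
0\le\ip{p-a}{c'-a}-y_p\le2\eta\|v_p\|\qquad\text{for all }p\in S'.
\end{equation}

We now bound the error of the output. For a probability vector $w$ on $S'$, let $x(w)=\sum_pw_pp$. Expanding $\|(x(w)-a)-(c'-a)\|^2$ and using~\eqref{eq:y} gives
\[
\|x(w)-c'\|^2\ \le\ \Phi(w)+\|c'-a\|^2\ \le\ \|x(w)-c'\|^2+4\eta\sum_pw_p\|v_p\| .
\]
Apply the left inequality to the vector found by {\bf Decode}. Apply the right one to the uniform vector on $T$, for which $x(w)=c$. With~\eqref{eq:eta} and~\eqref{eq:head}, the output $x$ satisfies
\[
\|x-c'\|^2\le\|c-c'\|^2+4\eta\bar v+R^2/N^2\le99\chi+18R^2/N^2 .
\]
Hence $\|x-c\|^2\le2\|x-c'\|^2+2\|c-c'\|^2\le214\chi+38R^2/N^2$. Multiply by $t$, and use $t\le N$ and $R^2\le2\tau_1$.
\end{proof}

From here on, $N,\theta,t_0$ and the other parameters are those of the algorithm. A few distant points can make the spectrum of a sample much worse than that of the set it came from. We discard such points in the analysis, which barely moves the mean.

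\begin{lemma}\label{lem:transfer}
Let $H$ be a finite nonempty set and let $m\ge1$. There is a subset $H'\subseteq H$ with $|H'|\ge|H|/2$ such that a sample $T$ of $t_0$ uniform points of $H'$ has the following property with probability at least $1/2$. For every $S\supseteq T$ of size $N$, {\bf Candidates$(S,mL)$} outputs a point $x$ with
\[
|H|\cdot\|x-\Gamma(H)\|^2\le5000\,\bigl(\err_m(H)+\theta\,\tau_1(H)\bigr).
\]
\end{lemma}
\begin{proof}
Write $h=|H|$, $c=\Gamma(H)$, $\tau=\tau_1(H)$, and $t=t_0$. Note that $N\ge t\ge\theta^{-5}\ge16/\theta$. Let $H'=\{p\in H:\|p-c\|^2\le\tau/(\theta h)\}$. At most $\theta h\le h/2$ points are left out. Since $\sum_{p\in H'}(p-c)=-\sum_{p\in H\setminus H'}(p-c)$, the Cauchy--Schwarz inequality gives $|H'|^2\|\Gamma(H')-c\|^2\le\theta h\tau$. So $h\|\Gamma(H')-c\|^2\le4\theta\tau$.

Let $\hat Y=\frac1t\sum_{q\in T}(q-c)(q-c)^{\top}$ and $Y=\E\hat Y$. Then $\Sigma(T)/t\preceq\hat Y$ and $Y\preceq2\Sigma(H)/h$. Let $\Pi'$ be the projection orthogonal to the top $m-1$ eigenvectors of $\Sigma(H)$, with $\Pi'=0$ if $m>d$. For a uniform $q\in H'$ we have $\E\|q-c\|^4\le2\tau^2/(\theta h^2)$. Thus
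\begin{align*}
\E\|\hat Y-Y\|_F^2&\le2\theta^4\tau^2/h^2,& \E\tr(\Pi'\hat Y)&\le2\tau_m(H)/h,\\
\E\tr\hat Y&\le2\tau/h,& \E\|\Gamma(T)-\Gamma(H')\|^2&\le2\tau/(ht).
\end{align*}
By Markov's inequality, with probability at least $1/2$ none of the four quantities exceeds $8$ times its bound. Assume this. The eigenvalue inequalities of Weyl and Ky Fan give
\[
\frac{\lambda_m(T)}t\le\frac{2\lambda_m(H)+4\theta^2\tau}h,\qquad\frac{\tau_m(T)}t\le\frac{16\tau_m(H)}h .
\]
It follows that
\[
\frac ht\,\err_m(T)\le6\err_m(H)+8\theta\tau,\qquad\frac ht\cdot\frac{\tau_1(T)}N\le\theta\tau,\qquad h\|\Gamma(T)-c\|^2\le10\theta\tau .
\]
Apply Lemma~\ref{lem:decode} with parameter $\min\{m,N\}$. The cap is harmless, because $\Sigma(T)$ has rank below $N$ and so $\err_N(T)=0$. We get a candidate $x$ with $h\|x-\Gamma(T)\|^2\le250(6\err_m(H)+9\theta\tau)$. Then $h\|x-c\|^2\le3000\,\err_m(H)+4520\,\theta\tau$.
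\end{proof}

We return to the recursion. As in~\cite{jky}, we split a cluster into the points that $D^2$-sampling is likely to pick and the points that are already served cheaply. Part~(b) of the next lemma covers the case in which the first group is too small to be sampled uniformly.

\begin{lemma}\label{lem:heavy}
Let $O\subseteq P$ and $C\subseteq\mathcal X$ be finite and nonempty, and let $H=\{p\in O:D(p,C)\ge\zeta\,\Delta(O,C)/|O|\}$.
\begin{enumerate}
\item[(a)] $\Delta(O\setminus H,C)\le\gamma\,\Delta_1(O)$.
\item[(b)] If $|H|<\zeta|O|$, then $\Delta(O,C)\le(1+3\gamma)\Delta_1(O)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c=\Gamma(O)$, so that $\Delta(O,c)=\Delta_1(O)$. For $p\in O$, let $c_p$ be its nearest center in $C$. By Lemma~\ref{lem:triangle},
\begin{equation}\label{eq:near}
\max\{D(c,c_p),D(c_p,c)\}\le\alpha^2\bigl(D(p,c)+D(p,C)\bigr).
\end{equation}

(a) The centroid property gives $\Delta(O,C)\le\Delta_1(O)+|O|\,D(c,c_p)$. So every $p\in O\setminus H$ satisfies
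\[
D(p,C)\le\zeta\,\Delta_1(O)/|O|+\zeta\alpha^2D(p,c)+\zeta\alpha^2D(p,C).
\]
Since $\zeta\alpha^2\le1/2$, rearranging and summing over $p$ gives $\Delta(O\setminus H,C)\le2\zeta(1+\alpha^2)\Delta_1(O)\le\gamma\Delta_1(O)$.

(b) Here $|O\setminus H|\ge|O|/2$. By~(a), some $p\in O\setminus H$ has $D(p,c)+D(p,C)\le4\Delta_1(O)/|O|$. For this $p$, inequalities~\eqref{eq:triangle} and~\eqref{eq:near} give
\[
\Delta(H,c_p)\le(1+\gamma)\Delta(H,c)+\alpha|H|\,D(c_p,c)\le(1+\gamma+4\alpha^3\zeta)\Delta_1(O)=(1+2\gamma)\Delta_1(O).
\]
Adding~(a) finishes the proof.
\end{proof}

\begin{lemma}\label{lem:step}
A good call {\bf Extend$(C,i,B')$} with $\Delta(P,C)>(1+\eps)\Lambda$ has $i<k$, and it makes a good recursive call with probability at least $1/4$.
\end{lemma}
\begin{proof}
Let $J$ be as in~\eqref{eq:invariant}. If $i=k$, then $\Delta(P,C)\le(1+3\gamma)\Lambda$, contrary to the hypothesis. So $i<k$.

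We first choose an index $j\notin J$ and a set $H\subseteq O_j$. If $C=\emptyset$, let $O_j$ be a largest part and let $H=O_j$. Each point of $H$ is then sampled with probability at least $1/(k|H|)$.

If $C\ne\emptyset$, the parts indexed by $J$ account for at most a fraction $(1+3\gamma)/(1+\eps)\le1-2\gamma$ of $\Delta(P,C)$. So some $j\notin J$ has $\Delta(O_j,C)\ge2\gamma\Delta(P,C)/k$. Let $H$ be the set defined in Lemma~\ref{lem:heavy} for $O=O_j$. If $|H|<\zeta|O_j|$, then by part~(b) of that lemma every recursive call with $s=s_j$ is good, and we are done. Otherwise each point of $H$ is sampled with probability at least $2\gamma\zeta/(k|O_j|)\ge2\nu/|H|$.

In both remaining cases, each point of $H$ has probability at least $2\nu/|H|$, and $O_j\setminus H$ costs at most $\gamma\Lambda_j$. For part~(i) of the theorem, let $H'=H$. For part~(ii), take $H'$ from Lemma~\ref{lem:transfer} with $m=c_0m_j$. Each point of $H'$ has probability at least $\nu/|H'|$. The sampling distribution is therefore a mixture that gives weight $\nu$ to the uniform distribution on $H'$. Mark the draws that come from this component. Their expected number is at least $8t_0$, so by Chebyshev's inequality there are at least $t_0$ of them with probability at least $3/4$. Given which draws are marked, the marked ones are independent and uniform on $H'$.

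For part~(i), let $x$ be the mean of the first $M$ marked draws. By the sampling property, $\Delta(H,x)\le(1+\gamma)\Delta_1(H)\le(1+\gamma)\Lambda_j$ with probability at least $0.8$.

For part~(ii), apply Lemma~\ref{lem:transfer} to the first $t_0$ marked draws. With probability at least $1/2$, some candidate $x$ satisfies
\begin{align*}
\Delta(H,x)&\le\Delta_1(H)+|H|\cdot\|x-\Gamma(H)\|^2&&\text{(centroid property, similarity)}\\
&\le\Delta_1(H)+5000\,\err_{c_0m_j}(H)+\gamma\mu\,\tau_1(H)&&\text{(Lemma~\ref{lem:transfer})}\\
&\le(1+\gamma)\Delta_1(H)+\err_{m_j}(O_j)&&\text{(Lemma~\ref{lem:facts}, $\mu\tau_1(H)\le\Delta_1(H)$)}\\
&\le(1+\gamma)\Lambda_j .
\end{align*}

In either part, with probability at least $3/8$ there is a point $x$ in {\bf Candidates$(S,s_j)$} with $\Delta(O_j,C\cup\{x\})\le(1+2\gamma)\Lambda_j$. The corresponding call is good, with index set $J\cup\{j\}$.
\end{proof}

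\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every call uses fresh randomness. Applying Lemma~\ref{lem:step} at most $k$ times, one run of {\bf Extend$(\emptyset,0,B)$} records a set of cost at most $(1+\eps)\Lambda$ with probability at least $4^{-k}$. All $3\cdot4^k$ runs fail with probability at most $e^{-3}<0.05$.

Step~(3) of {\bf Decode} is carried out by the Frank--Wolfe method~\cite{fw}. Starting from any $w$, step $i=0,1,\ldots$ moves a fraction $\omega=2/(i+2)$ of the way to the vertex of the simplex with the smallest partial derivative of $\Phi$. The function $\Phi$ is convex and $S'$ has diameter at most $2R$, so a gap $g$ to the optimum becomes at most $(1-\omega)g+4\omega^2R^2$. By induction, the gap after $i\ge1$ steps is at most $16R^2/(i+2)$. So $16N^2$ steps suffice, and {\bf Decode} takes time $d\cdot N^{O(1)}$.

It follows that {\bf Candidates$(S,s)$} outputs $N^{O(s)}$ points in time $d\cdot N^{O(s)}$. There are $2^B$ sequences of positive integers with sum at most $B$, so one run makes $N^{O(B)}$ calls. Each call spends a further $O(ndk+nN)$ time on evaluating $C$ and on sampling. Since $k\le B$, the total time is $nd\cdot N^{O(B)}$.
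\end{proof}

\section{The $k$-means Problem}\label{sec:kmeans}

The squared Euclidean distance has the centroid property and is $1$-similar. It has the sampling property with $f(\gamma,\delta)=\lceil1/(\gamma\delta)\rceil$, by Markov's inequality, since the mean of $M$ uniform points of $Q$ has expected excess cost $\Delta_1(Q)/M$~\cite{iki}. So $N=(2k/\eps)^{O(1)}$ and $\Delta_1(Q)=\tau_1(Q)$. A standard use of sensitivity sampling~\cite{ls} also separates the exponential term from $n$.

\begin{theorem}\label{thm:kmeans}
Let $0<\eps\le1$ and $\ell=\log(2k/\eps)$. There is an algorithm that, given $P\subseteq\mathbb R^d$, $k$, $\eps$, and an integer $K\ge k$, runs in time
\[
O(ndk)+d\cdot2^{O(\min\{K\ell^2,\ k\ell/\eps\})}
\]
and with probability at least $3/4$ returns $k$ centers of cost at most
\[
(1+\eps)\cdot\min\ \sum_{j=1}^k\bigl(\Delta_1(O_j)+\err_{m_j}(O_j)\bigr).
\]
The minimum is over all partitions $O_1,\ldots,O_k$ of $P$ and all positive integers $m_j$ with $\sum_jm_j\le K$.
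\end{theorem}
\begin{proof}
The $k$-means++ algorithm~\cite{av} picks $k$ points $A\subseteq P$ in time $O(ndk)$, with $\E\,\Delta(P,A)\le8(\ln k+2)\Delta_k(P)$. With probability at least $0.9$ we have $\Delta(P,A)\le\rho\,\Delta_k(P)$ for $\rho=80(\ln k+2)$. Assume this. If $\Delta(P,A)=0$, return $A$. Otherwise, partition $P$ into $k$ cells by nearest center in $A$. Let $W_p$ be the cell of $p$, let $a_p$ be its center, and define a distribution on $P$ by
\[
\pi(p)=\frac{D(p,A)}{2\Delta(P,A)}+\frac1{2k|W_p|}.
\]
After $O(n)$ preprocessing, a draw from $\pi$ takes constant time. Let $1\le|C|\le k$. Then $D(p,C)\le2D(p,A)+2D(a_p,C)$, and averaging over the cell gives $D(a_p,C)\le2(\Delta(P,A)+\Delta(P,C))/|W_p|$. Hence
\begin{equation}\label{eq:sens}
\frac{D(p,C)}{\Delta(P,C)}\le\frac{2\rho\,D(p,A)}{\Delta(P,A)}+\frac{4(\rho+1)}{|W_p|}\le16k\rho\,\pi(p).
\end{equation}
The uniform probability $1/n$ is also at most $16k\rho\,\pi(p)$.

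Run Algorithm~\ref{alg:main} with accuracy $\eps/4$ and budget $B=\min\{kM,c_0LK\}$, with two changes. First, draw every set $S$ from $\pi$, divide $\nu$ by $16k\rho$, and define $N$ and $L$ from the new $\nu$. The proof of Lemma~\ref{lem:step} uses only lower bounds on sampling probabilities, so by~\eqref{eq:sens} it remains valid. We still have $\log N=O(\ell)$. Since one of the two parts of Theorem~\ref{thm:main} applies, with probability at least $0.95$ some recorded set costs at most $1+\eps/4$ times the minimum in the statement.

Second, choose among the $N^{O(B)}$ recorded sets by estimated cost. Draw $O(k\rho\,\eps^{-2}B\log N)$ fresh points from $\pi$, and estimate $\Delta(P,C)$ by the average of $D(p,C)/\pi(p)$. Each term has mean $\Delta(P,C)$ and lies in $[0,16k\rho\,\Delta(P,C)]$. By Theorem~\ref{thm:chernoff} and a union bound, all estimates are within a factor $1\pm\eps/8$ with probability at least $0.9$. The overall factor is $(1+\eps/4)(1+\eps/8)/(1-\eps/8)\le1+\eps$. Once $\pi$ is computed, the remaining work takes time $d\cdot N^{O(B)}$.
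\end{proof}

Theorem~\ref{thm:kmeans} makes no assumption on the input. For instance, take $K=k\lceil1/\eps\rceil$ and accuracy $\eps^{10}$. The exponent is still $\tilde O(k/\eps)$. Up to the factor $1+\eps^{10}$, the error $\eps\Delta_k(P)$ of~\cite{jky} is replaced by $\sum_j\err_{\lceil1/\eps\rceil}(O_j)$ for an optimal partition, which is never larger. If we fix the approximation ratio instead, we obtain the table in the introduction.

\begin{corollary}\label{cor:cases}
Let $O_1,\ldots,O_k$ be an optimal partition, and suppose that $\sum_j\err_{m_j}(O_j)\le\eps\,\Delta_k(P)$. Given any $K\ge\sum_jm_j$, a $(1+\eps)$-approximation can be found with probability at least $3/4$ within the time bound of Theorem~\ref{thm:kmeans}. The hypothesis holds if each $m_j$ is chosen by one of the following rules, where $\lambda_i$ and $\tau_1$ refer to $O_j$.
\begin{enumerate}
\item[(a)] For any cluster, $m_j=\lceil1/\eps\rceil$.
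\item[(b)] If $\lambda_r\le\tau_1/\kappa$, then $m_j=\max\{r,\lceil1/(\kappa\eps^2)\rceil\}$. In particular, $m_j=r$ if $\lambda_r\le\eps^2\tau_1$.
\item[(c)] If $\lambda_i=O(i^{-a})\,\tau_1$ for a constant $a>1$, then $m_j=O(\eps^{-1/a})$.
\item[(d)] If $\lambda_i=O(e^{-ai})\,\tau_1$ for a constant $a>0$, then $m_j=O(\log(2/\eps))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:kmeans} with $4K$ and $\eps/3$. Since $\err_{4m}\le\err_m/2$, the cost is at most $(1+\eps/3)(1+\eps/2)\Delta_k(P)\le(1+\eps)\Delta_k(P)$. It remains to check that each rule gives $\err_{m_j}(O_j)\le\eps\tau_1$. Rule~(a) follows from Lemma~\ref{lem:facts}. In~(b), $\err_m\le\tau_1/\sqrt{\kappa m}$ for $m\ge r$. In~(c), $\tau_m=O(m^{1-a})\tau_1$, so $\err_m=O(m^{-a})\tau_1$. In~(d), $\err_m=O(e^{-am})\tau_1$.
\end{proof}

Rule~(b) also restricts what a hard input can look like. Fix $0<\beta\le1$ and take $r=\lceil\beta/\eps\rceil$ and $\kappa=1/(\beta\eps)$. The exponent falls to $\tilde O(k\lceil\beta/\eps\rceil)$ unless some optimal cluster has at least $\beta/\eps$ principal directions that each carry more than a $\beta\eps$ share of its variance. Up to logarithmic factors, then, the full exponent $k/\eps$ can be needed only if some cluster has about $1/\eps$ directions with a share of about $\eps$ each.

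\end{document}
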